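\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Incentivizing Content from Users with Correlated Abilities:\\ On the Square-root Loss of Simultaneous Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A website divides a fixed reward among $N$ users. Each user has a private type that bounds the quality she can produce at linear cost, and the reward covers the full effort of $K$ users. We ask what fraction of the first-best total quality can be guaranteed when types are arbitrarily correlated. We consider mechanisms in which users act simultaneously and rewards are nonnegative, and priors under which removing the strongest user loses at most half of the first-best.

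For some such prior, no equilibrium of any such mechanism obtains more than a fraction $O(K/\sqrt N)$, even if the site knows the prior. Under this prior the types are i.i.d.\ from a distribution that the users do not know. A prior-free mechanism guarantees $\min\{1,K/\sqrt N\}$ in every equilibrium, up to a factor polylogarithmic in $K$. For symmetric equilibria of anonymous mechanisms, the optimal fraction is $\Theta\big(\sqrt{(K/N)\log(2\min\{K,N/K\})}\big)$, and a random choice between proportional and top $k$ allocation attains it. The guarantees allow an arbitrarily small additive loss, which secures the existence of equilibria for finite priors.

The case $K=1$ shows that, with affiliated private values, every all-pay mechanism can be a factor $\Omega(\sqrt N)$ worse than the second-price auction in both revenue and welfare.
\end{abstract}

\section{Introduction}
Review sites and question-answer sites pay for User-Generated Content (UGC) after it has been written. A user therefore decides how hard to work before she sees her competitors. Xia, Qin, Yu and Liu (2014) modeled this situation for heterogeneous users. A user of type $q_i$ can produce any quality $x_i\le q_i$ at cost $cx_i/q_i$, and the site divides a reward $R$ either in proportion to quality or equally among the best few contributors. They studied the existence of equilibria in two settings: the types are public, or they are drawn independently from a public distribution $F$. They left open how efficient the mechanisms are and how they compare.

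In both settings a user knows how she stands relative to the population. On a real site she often does not. She knows how well she can answer a question, but she cannot tell whether the question is easy for everybody else. Once $F$ itself is uncertain, the types are correlated. In auction design correlation usually helps the designer. We show that for UGC mechanisms it can destroy all but a polynomially small part of the attainable quality, whatever reward rule is used.

The reason is as follows. A user of a given type may be a star in a weak population or an ordinary member of a strong one. Ordinary members are far more numerous than stars, so she believes that she is probably ordinary, and she works little. Her content is then cheap to imitate for the ordinary members of the weak population. So the site cannot reward its stars without rewarding the crowd.

Let $K=R/c$, and let $\OPT$ be the expected sum of the $K$ largest types, which is what $R$ buys at cost. All mechanisms below are simultaneous and pay nonnegative rewards. A prior is \emph{competitive} if removing the strongest user reduces $\OPT$ by at most half. We obtain the following results for competitive priors.
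\begin{enumerate}
\item For \emph{arbitrary mechanisms}, the optimal worst-case fraction of $\OPT$ is $\min\{1,K/\sqrt N\}$, up to a factor polylogarithmic in $K$ (Theorems \ref{thm:all} and \ref{thm:invite}). The upper bound applies to the best equilibrium of a mechanism that knows the prior, treats users differently and accepts arbitrary messages. The lower bound applies to every equilibrium of a prior-free mechanism that invites a random subset of the users.
\item For \emph{symmetric equilibria of anonymous mechanisms}, the optimal worst-case fraction is
\[
\Theta\Big(\sqrt{\tfrac KN\,\log\big(2\min\{K,\tfrac NK\}\big)}\Big),
\]
with absolute constants (Theorems \ref{thm:anon} and \ref{thm:mix}). It is attained, in every equilibrium, by a random choice between the two allocation rules that Xia et al.\ studied.
\item \emph{Proportional allocation} alone guarantees the fraction $\frac1{16}\sqrt{K/N}$ (Theorem \ref{thm:prop}). For fixed $K$, the optimal fraction is thus $\Theta(1/\sqrt N)$, and this rule attains it. If the types are independent given public information, the same rule guarantees a constant fraction (Proposition \ref{prop:public}).
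\end{enumerate}
The lower bounds lose an additive $K\eta$, where the site may choose any precision $\eta\ge0$. A positive $\eta$ is used only to ensure that equilibria exist for finite priors.

These results have three consequences. First, for fixed $K$, telling users the distribution $F$ can raise the total quality by a factor of order $\sqrt N$ over the best simultaneous mechanism that does not tell them. Second, excluding users at random can help by a polynomial factor. At $K=\lfloor\sqrt N\rfloor$, it raises the guarantee from about $N^{-1/4}$ to $1/\mathrm{polylog}\,N$. Third, the case $K=1$ is the classical all-pay model, and there the $\sqrt N$ loss holds for welfare as well as revenue (Corollary \ref{cor:auction}).

\section{Related work}
Ghosh and McAfee (2011) and Ghosh and Hummel (2011) analyze proportional and rank-based UGC mechanisms for homogeneous users. Our model of users and our two basic rules are those of Xia et al.\ (2014). Under full information, Rokhlin and Usov (2017) and Birmpas et al.\ (2022) prove constant-factor quality guarantees for proportional rewards in related models. Anagnostides et al.\ (2026) show that a deterministic cost-oblivious rule that always has a pure equilibrium must lose a factor of two. Budget-feasible mechanisms (Singer 2010; Anari, Goel and Nikzad 2014) achieve constant factors in dominant strategies, so correlation does not hurt them. However, they collect bids before anybody works.

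With independent values, all-pay formats lose little. See Chawla, Hartline and Sivan (2012) for contests, and Syrgkanis and Tardos (2013), Caragiannis and Voudouris (2014) and Christodoulou, Sgouritsa and Tang (2015) for the welfare of proportional allocation. With affiliated values, Krishna and Morgan (1997) show that the all-pay auction earns at least as much as the first-price auction, under a condition that yields a monotone equilibrium. Rentschler and Turocy (2016) and Chi, Murto and V\"alim\"aki (2019) study the all-pay auction when monotonicity fails and weak bidders can outbid strong ones. This is the closest precedent for the effect that we exploit. Bhawalkar and Roughgarden (2011) and Feldman et al.\ (2013) find polynomially bad equilibria of particular multi-item auctions under correlated priors.

Our upper bounds differ from these works in that they cover all reward rules at once, and we match them with guarantees. The surplus extraction of Cr\'emer and McLean (1988) is unavailable here, because it charges an agent an amount that depends on the reports of others. Our hard priors use a chain of overlapping beliefs, a device familiar from Rubinstein (1989). The idea that limiting entry can improve a contest goes back at least to Taylor (1995) and Fullerton and McAfee (1999).

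\section{Model}
There are $N$ risk-neutral users. User $i$ has a type $q_i\in(0,1]$, chooses a quality $x_i\in[0,q_i]$, and pays the cost $cx_i/q_i$. We assume that $K=R/c$ is an integer with $1\le K<N$, and we measure money in units of $c$. We write
\[
n=N/K,\qquad m=\min\{K,n\},\qquad \ell=1+\log_2m,\qquad \rho=\sqrt{\ell/n}.
\]

User $i$ observes $t_i$, which consists of $q_i$ and possibly a further signal. The \emph{prior} is the joint law of $t=(t_1,\dots,t_N)$, and it is common knowledge among the users. In an \emph{unknown-distribution prior}, a state $\omega$ is drawn from a finite set, the types are drawn i.i.d.\ from a finitely supported distribution $F_\omega$, and each user observes only her own type.

In a \emph{mechanism}, all users simultaneously choose an action, which consists of a quality and a message from an arbitrary message space. The site then pays rewards $r_i\ge0$ with $\sum_ir_i\le K$, as a measurable and possibly random function of the actions. The utility of user $i$ is $r_i-x_i/q_i$. A mechanism is \emph{anonymous} if permuting the actions permutes the expected rewards in the same way.

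An \emph{equilibrium} is a mixed Bayes--Nash equilibrium. It is \emph{symmetric} if all users use the same strategy. The site may also draw a mechanism at random, independently of the state and of $t$, and announce it. An equilibrium then specifies an equilibrium for each draw. A random mechanism is anonymous if every draw is anonymous.

Let $Q=\E\sum_ix_i$ be the total quality, and let $q_{(1)}\ge\dots\ge q_{(N)}$ be the sorted types. Define
\[
\OPT=\E\big[q_{(1)}+\dots+q_{(K)}\big],\qquad B=\E\big[q_{(2)}+\dots+q_{(K+1)}\big].
\]
Thus $B\le\OPT$, and the prior is \emph{competitive} if $\OPT\le2B$. This holds, for example, whenever $\E q_{(1)}\le\OPT/2$.

A user can always choose quality zero. Hence every equilibrium satisfies
\begin{equation}\label{eq:ir}
\E[x_i\mid t_i]\le q_i\,\E[r_i\mid t_i],\qquad\text{and so}\qquad Q\le V:=\E\sum_iq_ir_i .
\end{equation}

\section{Upper Bounds}
In this section we construct the hard priors. It suffices to consider mechanisms that are not drawn at random, since the bounds can be averaged over the draw. The bounds hold even if the rewards may depend on the state $\omega$.

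Both constructions use the same ladder. Given $M\ge2$, let $H=1+\lceil\log_2M\rceil$ and $v_j=\frac12M^{j-H}$ for $0\le j\le H$. The state $\omega\in\{1,\dots,H\}$ has probability $p_\omega$ proportional to $(2M)^{-\omega}$. Put $z_\omega=p_\omega v_\omega$ and $Z=\sum_\omega z_\omega$. Then
\begin{equation}\label{eq:ladder}
z_{\omega+1}=z_\omega/2,\qquad z_H\le Z/M .
\end{equation}
In state $\omega$, we call a user \emph{high} if her type is $v_\omega$ and \emph{low} if it is $v_{\omega-1}$.

\begin{lemma}\label{lem:bench}
Suppose that each $F_\omega$ gives probability $4/n$ to $v_\omega$ and is supported in $(0,1.1v_\omega]$. Then $B\ge\frac59KZ$, and the prior is competitive.
\end{lemma}
\begin{proof}
In each state, the number of high users has mean $4K$ and variance at most $4K$. By Chebyshev's inequality, it is at most $K$ with probability at most $4/9$. Hence $B\ge\frac59KZ$, while $\OPT\le1.1KZ\le2B$.
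\end{proof}

Fix an equilibrium and a user. Given $\omega$, the actions of the others are independent of her type. So her expected reward from an action $\xi$ in state $\omega$ is a number $W(\xi,\omega)\in[0,K]$ that does not depend on her type. Let $h_\omega$ and $l_\omega$ be her expected equilibrium rewards in state $\omega$ when she is high and low, respectively. Let $e_j$ be her expected cost when her type is $v_j$.

\subsection{Arbitrary Mechanisms}
\begin{theorem}\label{thm:all}
For all $1\le K<N$, there is a competitive unknown-distribution prior with affiliated types under which every equilibrium of every mechanism satisfies
\[
Q\le V\le\frac{41K}{\sqrt N}\,B\le\frac{41K}{\sqrt N}\,\OPT .
\]
\end{theorem}
\begin{proof}
If $N<128K^2$, let all types equal $1$. Then $V\le K=B$, and the claim holds. Otherwise set
\[
M=\frac1K\sqrt{N/32}\ge2,\qquad \theta=\frac4n=\frac1{8KM^2}.
\]
Let each user be high with probability $\theta$ and low otherwise. Lemma \ref{lem:bench} applies. For $\omega<\omega'$ and $j<j'$, it is impossible that both $F_\omega$ charges $v_{j'}$ and $F_{\omega'}$ charges $v_j$. So the family $F_\omega$ has the monotone likelihood ratio property, and the types are affiliated (Milgrom and Weber 1982).

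Fix a user and an index $1\le j<H$. If her type is $v_j$, the state is $j$ or $j+1$. It is $j$ with posterior probability
\[
\pi=\frac{2M\theta}{2M\theta+1-\theta}\le2M\theta=\frac1{4KM}.
\]
By \eqref{eq:ir},
\begin{equation}\label{eq:effort}
e_j\le\pi h_j+l_{j+1}.
\end{equation}

We first bound how often type $v_j$ produces more than type $v_{j-1}$ is able to. Almost every action $\xi$ that type $v_j$ plays has nonnegative utility, so its quality $x$ satisfies
\[
x/v_j\le\pi K+W(\xi,j+1)\le\frac1{4M}+W(\xi,j+1).
\]
If $x>v_{j-1}=v_j/M$, this forces $W(\xi,j+1)\ge1/(2M)$. By Markov's inequality, she chooses $x>v_{j-1}$ with probability at most $2Ml_{j+1}$. Such actions contribute at most $2MKl_{j+1}$ to $h_j$.

Now let type $v_{j-1}$ of the same user deviate as follows. She samples an action from the strategy of type $v_j$, plays it if it is feasible for her, and otherwise chooses quality zero. She gives probability at least $1-\pi$ to state $j$, and her expected cost is at most $Me_j$. Her equilibrium utility is at most $\pi h_{j-1}+l_j$, where $h_0=0$. Therefore
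\[
(1-\pi)h_j-2MKl_{j+1}-Me_j\le\pi h_{j-1}+l_j .
\]
Together with \eqref{eq:effort}, this gives
\[
(1-\pi-M\pi)h_j\le\pi h_{j-1}+l_j+3MKl_{j+1}.
\]
Multiply by $z_j$, sum over $1\le j<H$, and use \eqref{eq:ladder}. Since $1-\frac32\pi-M\pi\ge\frac12$, we obtain
\[
\sum_{j<H}z_jh_j\le2(1+6MK)\sum_\omega z_\omega l_\omega\le14MK\sum_\omega z_\omega l_\omega .
\]
As $14MK\theta=7/(4M)\le2(1-\theta)/M$, it follows that
\begin{equation}\label{eq:stars}
\sum_{j<H}z_j\,\theta h_j\le\frac2M\sum_\omega z_\omega(1-\theta)l_\omega .
\end{equation}

The user contributes $\sum_\omega z_\omega\big(\theta h_\omega+(1-\theta)l_\omega/M\big)$ to $V$. In each state, the budget implies that each of $\theta h_\omega$ and $(1-\theta)l_\omega$ sums to at most $K$ over the users. Summing \eqref{eq:stars} over the users, we get
\[
V\le Kz_H+\frac{2KZ}M+\frac{KZ}M\le\frac{4KZ}M\le\frac{36}{5M}B\le\frac{41K}{\sqrt N}B. \qedhere
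\]
\end{proof}

\subsection{Anonymous Mechanisms}
When $K$ is large, a star can prove her type by exceeding what the crowd is able to produce. To block this, we add a few users at intermediate levels whose types reveal the state. In a symmetric equilibrium, they collect any generous reward that is meant for the stars.

\begin{theorem}\label{thm:anon}
For all $1\le K<N$, there is a competitive unknown-distribution prior under which every symmetric equilibrium of every anonymous mechanism satisfies $Q\le70\rho\,\OPT$.
\end{theorem}
\begin{proof}
If $\rho>1/20$, let all types equal $1$, so that $Q\le K=\OPT$. Otherwise $n\ge400$. Set
\[
M=\frac1{10\rho}\in[2,n],\qquad D=M\ell,\qquad J=\lfloor\ell\rfloor,\qquad \gamma_s=\min\{1,2^s/M\}\quad(0\le s\le J).
\]
For each state $\omega$ and each $s$, choose a type in $[\gamma_sv_\omega,1.1\gamma_sv_\omega]$, which we call \emph{class $s$}. Choose these numbers distinct from each other and from all the $v_j$, so that they reveal the state. In state $\omega$, a user is
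\begin{itemize}
\item high with probability $4/n$;
\item of class $0$ with probability $1/4$;
\item of class $s$ with probability $1/(nD\gamma_s)$, for $1\le s\le J$;
\item low otherwise.
\end{itemize}
The classes $s\ge1$ have total probability at most $JM/(nD)\le1/n$, so a user is low with probability at least $1/2$. Lemma \ref{lem:bench} applies.

By symmetry, each user has expected reward at most $1/n$ in each state. Hence $l_\omega\le2/n$. Likewise, the equilibrium utility of class $0$ is at most $4/n$, and that of class $s\ge1$ is at most $D\gamma_s$.

We claim that every action $\xi$ of quality $ev_\omega$, with $0\le e\le1$, satisfies
\begin{equation}\label{eq:price}
W(\xi,\omega)\le4/n+3De .
\end{equation}
If $e\le\gamma_s$, class $s$ knows the state and can play $\xi$ at cost at most $e/\gamma_s\le Me$. There are three cases.
\begin{enumerate}
\item If $e\le\gamma_0$, then $W(\xi,\omega)\le4/n+Me$.
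\item If $\gamma_{s-1}<e\le\gamma_s$, then $\gamma_s\le2e$, and $W(\xi,\omega)\le D\gamma_s+Me\le3De$.
\item If $e>\gamma_J$, then $1>\gamma_J=2^J/M>m/M$. So $m<M\le n$, which means that $m=K$. Then $W(\xi,\omega)\le K\le Me$.
\end{enumerate}
Since $M\le D$, this proves \eqref{eq:price}.

For $1\le j<H$, type $v_j$ gives state $j$ a posterior probability of at most $(4p_j/n)/(p_{j+1}/2)=16M/n$. By \eqref{eq:ir}, $e_j\le(16M/n)h_j+2/n$. Using \eqref{eq:price} and $DM/n=1/100$, we get
\[
h_j\le\frac4n+3De_j\le\frac{4+6D}n+0.48\,h_j .
\]
Since $D\ge2$, this yields $h_j\le16D/n=1.6\rho$.

It remains to add up the quality. Users of the classes $s\ge1$ produce at most their types, which gives at most $1.1NJZ/(nD)\le1.1KZ/M$ in total. For all other types, \eqref{eq:ir} bounds the quality by the type-weighted reward. Low users and users of class $0$ account for at most $1.1KZ/M$ of it. High users account for at most $Kz_H\le KZ/M$ in state $H$, and for at most $4K\cdot1.6\rho Z$ in the other states. Altogether,
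\[
Q\le\Big(\frac{3.2}M+6.4\rho\Big)KZ=38.4\rho KZ\le70\rho B. \qedhere
\]
\end{proof}

\section{Matching Mechanisms}
We now give three mechanisms that depend only on $N$, $K$ and a precision $\eta\ge0$. They use no messages and are built from two rules.
\begin{itemize}
\item The \emph{proportional rule} pays $r_i=Kx_i/T$, where $T=\eta+\sum_jx_j$. It pays nothing if $T=0$.
\item The rule $\Top(\phi,k)$ invites each user independently with probability $\phi$ and announces the list. A quality $x$ receives the grade $[x]=\eta\lfloor x/\eta\rfloor$, with $[x]=x$ if $\eta=0$. Invited users with positive grades are ranked by grade, and ties are broken by a uniformly random priority order. The first $k$ of them \emph{win} $K/k$ each. The other invited users \emph{lose}. Only winners are paid.
\end{itemize}
For $\eta=0$ and $\phi=1$, these are the rules of Xia et al. The following lemma is proved in the appendix.

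\begin{lemma}\label{lem:exist}
If $\eta>0$ and the prior has finite support, both rules have an equilibrium. If the prior is also symmetric, the proportional rule and $\Top(1,k)$ have a symmetric equilibrium.
\end{lemma}

Our guarantees hold for every $\eta\ge0$, and the prior need not be finite. To compare equilibria of different rules, we play them on the same $t$ with independent private coins. Let $\I_i$ consist of $t_i$, the announced lists, and all the coins of user $i$. In equilibrium, a deviation computed from $\I_i$ has nonpositive expected gain given $\I_i$. We call a random vector $w$ \emph{local} if each $w_i$ is determined by $\I_i$ and $0\le w_i\le q_i$. We also write $S=\E\sum_iq_i$.

\subsection{$\mathcal M_1$: Proportional Allocation}
The mechanism $\mathcal M_1$ is the proportional rule. Fix an equilibrium $x$ with total quality $Q_0$, and put $P=\E T=Q_0+\eta$. Call user $i$ the \emph{leader} if $x_i>T/2$. There is at most one leader. Let $q^\circ$ be her type, or $0$ if there is none. Define the random sets
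\[
C=\{i:x_i=q_i\},\qquad U=\{i:x_i<q_i\text{ and }x_i\le T/2\}.
\]
Every user other than the leader lies in $C\cup U$, and $\sum_{i\in C}q_i\le T$. We write $\|w_U\|=(\sum_{i\in U}w_i^2)^{1/2}$.

The next lemma is the main tool. It says that if the equilibrium quality is low, then no local vector can be concentrated on a few users of $U$.

\begin{lemma}\label{lem:norm}
For every prior and every local $w$,
\[
\big(\E\|w_U\|\big)^2\le\frac{2P}K\,\E\sum_{i\notin C}w_i .
\]
\end{lemma}
\begin{proof}
On the event $x_i<q_i$, let user $i$ raise her quality by $\min\{\epsilon,q_i-x_i\}$. The difference quotient of her reward is nonnegative, and its mean given $\I_i$ is at most $1/q_i$. As $\epsilon\to0$, it tends to $K(T-x_i)/T^2$, or to $\infty$ if $T=0$. By Fatou's lemma, this limit also has conditional mean at most $1/q_i$. In particular, $T>0$ almost surely. For $i\in U$, the limit is at least $K/(2T)$. Hence
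\begin{equation}\label{eq:foc}
q_i\,\E\Big[\frac{\one\{i\in U\}}T\,\Big|\,\I_i\Big]\le\frac2K\one\{i\notin C\}.
\end{equation}
Multiply by $w_i$, use $w_i^2\le w_iq_i$, and sum over $i$. This gives $\E[\|w_U\|^2/T]\le\frac2K\E\sum_{i\notin C}w_i$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:prop}
For every competitive prior, every equilibrium of $\mathcal M_1$ satisfies
\[
Q_0\ge\frac1{16}\sqrt{K/N}\,\OPT-\eta .
\]
Moreover, $S\le24nP$, and for $1\le k\le K$,
\begin{equation}\label{eq:head}
\E\big[q_{(2)}+\dots+q_{(k+1)}\big]\le P+7P\sqrt{nk/K}.
\end{equation}
\end{theorem}
\begin{proof}
Let $A=\E\|q_U\|$. The sum $q_{(2)}+\dots+q_{(k+1)}$ is at most the sum of the $k$ largest types in $C\cup U$. Therefore
\begin{equation}\label{eq:head0}
\E\big[q_{(2)}+\dots+q_{(k+1)}\big]\le P+\sqrt k\,A .
\end{equation}
Lemma \ref{lem:norm} with $w=q$ gives
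\begin{equation}\label{eq:A}
A^2\le\frac{2P}K\big(\sqrt N A+\E q^\circ\big).
\end{equation}
The prior is competitive, so $\E q^\circ\le\OPT\le2B\le2P+2\sqrt KA$. Writing $A=\beta P\sqrt N/K$, we find that $\beta^2\le6\beta+4$, and so $\beta\le7$.

Now \eqref{eq:head} follows from \eqref{eq:head0}. Its case $k=K$ gives $\OPT\le2B\le16\sqrt nP$, which is the first claim. Finally,
\[
S\le P+\sqrt NA+\E q^\circ\le(1+7n+16\sqrt n)P\le24nP. \qedhere
\]
\end{proof}

The next two statements are proved in the appendix. The first covers both information settings of Xia et al. It also covers the priors of Theorems \ref{thm:all} and \ref{thm:anon} once the state is announced.

\begin{proposition}\label{prop:public}
Suppose that the prior is competitive, and that $t_1,\dots,t_N$ are independent given a variable that every user observes. Then every equilibrium of $\mathcal M_1$ satisfies $Q_0\ge\OPT/404-\eta$.
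\end{proposition}

For the second, consider the sale of one item to $N\ge2$ bidders with private values $q_i\in(0,1]$. In an \emph{all-pay mechanism}, the bidders simultaneously choose nonnegative payments and messages. The item is allocated by an arbitrary randomized rule, and there are no other transfers.

\begin{corollary}\label{cor:auction}
There are symmetric affiliated private values for which, in every equilibrium of every all-pay mechanism, both expected revenue and expected welfare are at most $41/\sqrt N$ times the revenue $\E q_{(2)}$ of the second-price auction. Conversely, for every prior, every equilibrium of the proportional lottery has welfare at least $\E q_{(1)}/(2\sqrt N+5)$.
\end{corollary}

\subsection{$\mathcal M_2$: Proportional or Top $k$ Allocation, Open Entry}
In an equilibrium of $\Top(\phi,k)$, let the \emph{cutoff} $b$ be the $k$-th largest grade among the invited users. Set $b=0$ if fewer than $k$ users are invited.

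\begin{lemma}\label{lem:top}
Let $0<a\le1$, and let $y$ be local with $y_i\le aq_i$ for all $i$. In every equilibrium of $\Top(\phi,k)$,
\[
\E\sum_{i\text{ loses},\ [y_i]>b}y_i\le\frac{ak}K\,\E\sum_{i\text{ invited}}y_i .
\]
\end{lemma}
\begin{proof}
Let an invited user $i$ deviate to the larger of $y_i$ and her equilibrium quality. Her cost rises by at most $a$. Under the same priority order, she still wins if she won before. If she lost and $[y_i]>b$, she now wins, because fewer than $k$ other invited users have grades above $b$. Hence $\frac Kk\Pr(i\text{ loses},\,[y_i]>b\mid\I_i)\le a$. Multiply by $y_i$, sum over the invited users, and take expectations.
\end{proof}

Let $L=\lfloor\frac14\log_2m\rfloor$. If $L=0$, let $\mathcal M_2=\mathcal M_1$. Otherwise let $\mathcal K$ consist of the $L$ smallest powers of two that are at least $K/\sqrt m$. With probability $1/2$, the mechanism $\mathcal M_2$ announces the proportional rule. With probability $1/2$, it announces $\Top(1,k)$ for a uniformly random $k\in\mathcal K$. This mechanism is anonymous.

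\begin{theorem}\label{thm:mix}
For every competitive prior, every equilibrium of $\mathcal M_2$ satisfies $Q\ge\rho\,\OPT/504-K\eta$.
\end{theorem}
\begin{proof}
If $L=0$, then $\ell<5$, and Theorem \ref{thm:prop} suffices. Let $L\ge1$. Then $\ell\le9L$, every $k\in\mathcal K$ is at least $\sqrt m\ge4$, and
\begin{equation}\label{eq:sumk}
\sum_{k\in\mathcal K}k\le\frac{2^{L+1}K}{\sqrt m}\le\frac{2K}{2^L}\le\frac KL .
\end{equation}
We keep $T,P,C,U$ for the equilibrium of the proportional rule. For the equilibrium of $\Top(1,k)$, let $x^k$ be the qualities, $b_k$ the cutoff and $Q_k$ the total quality. Let $\bar Q$ be the average of the $Q_k$ over $\mathcal K$, so that $Q=(Q_0+\bar Q)/2$.

We first show that the cutoffs are small on average. Let $g_j$ be the $j$-th largest type in $C$, or $0$ if $|C|<j$. At least $k$ users have $x_i^k\ge b_k$, and at most one of them is the leader. Since $k$ is even, either $k/2$ of them lie in $C$ or $k/2$ of them lie in $U$. Thus
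\[
b_k\le g_{k/2}+\sqrt{2/k}\,\|x^k_U\|.
\]
The vector $x^k$ is local, so Lemma \ref{lem:norm} gives
\[
k\,\E b_k\le k\,\E g_{k/2}+2\sqrt{PQ_kk/K}.
\]
We have $kg_{k/2}\le4\sum_{k/4<j\le k/2}g_j$. These ranges of $j$ are disjoint for $k\in\mathcal K$, and $\sum_jg_j\le T$. By the Cauchy--Schwarz inequality and \eqref{eq:sumk},
\begin{equation}\label{eq:cutoffs}
\sum_{k\in\mathcal K}k\,\E b_k\le4P+2\sqrt{P\bar Q}\le5P+\bar Q .
\end{equation}

Next we bound $B$ in terms of a single cutoff. Fix $k\in\mathcal K$, and apply Lemma \ref{lem:top} with $y=aq$ and $a=K/(k\sqrt{nL})$. Here $a\le1$, because $k\ge K/\sqrt n$. Among the $K+1$ strongest users, the losers have total type at least $q_{(k+1)}+\dots+q_{(K+1)}$. Those with $[aq_i]\le b_k$ have $q_i\le(b_k+\eta)/a$, and the lemma accounts for the others. Hence
\[
\E\big[q_{(k+1)}+\dots+q_{(K+1)}\big]\le\frac{2K(\E b_k+\eta)}a+\frac{ak}KS
\le2\sqrt{nL}\,k(\E b_k+\eta)+24P\sqrt{n/L}.
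\]
By \eqref{eq:head}, $k\le K/L$ and $L\le n$, the remaining terms of $B$ sum to at most $8P\sqrt{n/L}$. Now average over $k\in\mathcal K$, and use \eqref{eq:sumk} and \eqref{eq:cutoffs}:
\[
B\le\sqrt{n/L}\,\big(42P+2\bar Q+2K\eta\big)\le84\sqrt{n/L}\,(Q+K\eta).
\]
The theorem follows from $\OPT\le2B$ and $\sqrt{n/L}\le3/\rho$.
\end{proof}

\subsection{$\mathcal M_3$: Proportional or Top $k$ Allocation, Random Invitations}
A short list of invited users allows prizes so large that even a pessimistic star competes. The drawback is that few users produce anything. We therefore double the list repeatedly while roughly halving the prizes. At each step, either the cutoff stays high, or the previous contest already produced a large total quality.

Let $J=\lfloor\log_2(K+1)\rfloor$, $\delta=1/(10(J+1))$ and $\alpha_j=1-5j\delta$. We form a list of rules. It contains the proportional rule and, for each $d\in\{2,4,\dots,2^J\}$, the following rules.
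\begin{itemize}
\item If $d<\delta^{-3}$, it contains $\Top(1,d/2)$.
\item Otherwise let $s\le J$ be the largest integer with $2^{-s}d\ge\delta^{-3}$. For $0\le j\le s$, the list contains $\Top(\phi_j,k_j)$, where
\[
\phi_j=2^{j-s},\qquad \nu_j=\phi_jd,\qquad k_j=\lfloor(\alpha_j-2\delta)\nu_j\rfloor .
\]
\end{itemize}
There are at most $(J+1)^2$ rules. The mechanism $\mathcal M_3$ announces one of them, chosen uniformly at random.

\begin{theorem}\label{thm:invite}
For every competitive prior, every equilibrium of $\mathcal M_3$ satisfies
\[
Q\ge\frac{\min\{1,K/\sqrt N\}}{10^7\log_2^8(2K+2)}\,\OPT-K\eta .
\]
\end{theorem}
\begin{proof}
Let $a=\min\{1,K/\sqrt N\}$, and let $Q^*$ be the largest total quality among the equilibria played under the listed rules. Fix $d$, and let $\lambda=[aq_{(d)}]$, which is a function of $t$. We claim that
\begin{equation}\label{eq:level}
d\,\E\lambda\le\delta^{-3}Q^*+2\delta^{-5}a^2S/K .
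\end{equation}

\emph{Case 1: $d<\delta^{-3}$.} Consider $\Top(1,d/2)$ and $y=aq$. At least $d$ users have $[y_i]\ge\lambda$, and at least $d/2$ of them lose. Lemma \ref{lem:top} gives $\E[\lambda\one\{b<\lambda\}]\le a^2S/K$. Also $\frac d2\E[\lambda\one\{b\ge\lambda\}]\le Q^*$. These two bounds imply \eqref{eq:level}.

\emph{Case 2: $d\ge\delta^{-3}$.} We define local vectors $y^0,\dots,y^{s+1}$. Let $y^0=aq$. For $0\le j\le s$, user $i$ draws $y_i^{j+1}$ with fresh private coins. Its law is that of her equilibrium quality in $\Top(\phi_j,k_j)$, conditional on $t_i$ and on her being invited. Put
\[
Y_j=\E\sum_iy^j_i,\qquad \mu_j(t)=\sum_i\Pr(y_i^j\ge\lambda\mid t),\qquad G_j=\{t:\mu_j(t)\ge\alpha_jd\}.
\]
Then $Y_0=aS$, every $t$ lies in $G_0$, and $\phi_jY_{j+1}\le Q^*$. Moreover, given $t$, the expected number of invited users with quality at least $\lambda$ in $\Top(\phi_j,k_j)$ is $\phi_j\mu_{j+1}(t)$.

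Fix $j\le s$, and consider $\Top(\phi_j,k_j)$ with cutoff $b$. Let $\Gamma$ be the number of invited users with $y_i^j\ge\lambda$, and let
\[
f(t)=\Pr\big(\Gamma\ge(\alpha_j-\delta)\nu_j\text{ and }b<\lambda\ \big|\ t\big).
\]
On the event in this definition, at least $\delta\nu_j$ losers have $[y_i^j]\ge\lambda>b$. Put $a_0=a$, and $a_j=1$ for $j\ge1$. Since $k_j\le\nu_j$, Lemma \ref{lem:top} gives
\begin{equation}\label{eq:fail}
\E[\lambda f(t)]\le\frac{a_j\phi_jY_j}{\delta K}.
\end{equation}

We next show that $t\in G_j$ and $f(t)\le\delta$ imply $t\in G_{j+1}$. This is clear if $\lambda=0$, since then $\mu_{j+1}(t)=N\ge d$. So let $\lambda>0$. Given $t$, the count $\Gamma$ is a sum of independent indicators with some mean $\mu\ge\alpha_j\nu_j$. By Chebyshev's inequality,
\[
\Pr\big(\Gamma<(\alpha_j-\delta)\nu_j\mid t\big)\le\frac{\mu}{(\mu-(\alpha_j-\delta)\nu_j)^2}\le\frac1{\delta^2\nu_j}\le\delta .
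\]
The middle step holds because the first fraction decreases in $\mu$. Hence $b\ge\lambda$ with probability at least $1-2\delta$, and in that case at least $k_j$ invited users reach quality $\lambda$. Since $k_j\ge(\alpha_j-3\delta)\nu_j$, we get
\[
\phi_j\mu_{j+1}(t)\ge(1-2\delta)(\alpha_j-3\delta)\nu_j\ge\alpha_{j+1}\phi_jd ,
\]
as required. Therefore $f>\delta$ on $G_j\setminus G_{j+1}$, and \eqref{eq:fail} yields
\begin{equation}\label{eq:step}
\E\big[\lambda\one\{t\in G_j\setminus G_{j+1}\}\big]\le\frac{a_j\phi_jY_j}{\delta^2K}.
\end{equation}

At the last step, $\alpha_{s+1}\ge1/2$ and $\phi_s=1$. So
\[
\frac d2\,\E\big[\lambda\one\{t\in G_{s+1}\}\big]\le\E[\lambda\mu_{s+1}(t)]\le Y_{s+1}\le Q^*.
\]
Every $t$ lies in $G_{s+1}$ or in some $G_j\setminus G_{j+1}$. For $j\ge1$ we have $\phi_jY_j=2\phi_{j-1}Y_j\le2Q^*$. Summing \eqref{eq:step} over $j$, we obtain
\[
d\,\E\lambda\le2Q^*+\frac d{\delta^2K}\big(a^2\phi_0S+2sQ^*\big).
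\]
Now \eqref{eq:level} follows from $\phi_0d<2\delta^{-3}$, $d\le2K$ and $2+4J\delta^{-2}\le\delta^{-3}$.

We can now finish the proof. By Theorem \ref{thm:prop} and $a^2N\le K^2$, we have $a^2S/K\le24(Q^*+\eta)$. As $aq_{(d)}\le\lambda+\eta$, inequality \eqref{eq:level} gives
\[
a\,d\,\E q_{(d)}\le50\delta^{-5}(Q^*+K\eta).
\]
We also have $B\le\sum_dd\,\E q_{(d)}$, where the sum has $J$ terms, and $Q^*\le(J+1)^2Q$. Hence
\[
a\,\OPT\le2aB\le10^7(J+1)^8(Q+K\eta).
\]
Since $J+1\le\log_2(2K+2)$, the theorem follows.
\end{proof}

\section{Conclusions and Future work}
We studied simultaneous UGC mechanisms under arbitrary competitive priors. For a fixed reward, the best guarantee is a $\Theta(1/\sqrt N)$ fraction of the first-best, compared with a constant fraction when types are independent given public information. For a growing reward, we determined the optimal guarantee up to constants for symmetric equilibria of anonymous mechanisms, and up to a factor polylogarithmic in $K$ for all mechanisms.

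Several questions remain. First, we have not closed the polylogarithmic gap between Theorems \ref{thm:all} and \ref{thm:invite}, and we have not optimized any constant. Second, the ratio between the largest and smallest types in our hard priors is $N^{O(\log N)}$, and it would be useful to know the optimal guarantee for a given smaller range. Third, our costs are linear, and other cost functions may change the exponent. Fourth, on many sites users see earlier contributions before they write. Our upper bounds do not apply there, and it is natural to ask how many rounds of public feedback restore a constant fraction.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anagnostides, I.; Bhawalkar, K.; Liaw, C.; Mehta, A.; Paes Leme, R.; Teng, Y.; Velegkas, G.; and Zheng, W. 2026. Compensation design. arXiv:2607.14438.
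\item Anari, N.; Goel, G.; and Nikzad, A. 2014. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{FOCS}.
\item Bhawalkar, K., and Roughgarden, T. 2011. Welfare guarantees for combinatorial auctions with item bidding. In \emph{SODA}.
\item Birmpas, G.; Kovalchuk, L.; Lazos, P.; and Oliynykov, R. 2022. Parallel contests for crowdsourcing reviews: Existence and quality of equilibria. arXiv:2202.04064.
\item Caragiannis, I., and Voudouris, A.~A. 2014. Welfare guarantees for proportional allocations. arXiv:1402.3447.
\item Chawla, S.; Hartline, J.~D.; and Sivan, B. 2012. Optimal crowdsourcing contests. In \emph{SODA}.
\item Chi, C.~K.; Murto, P.; and V\"alim\"aki, J. 2019. All-pay auctions with affiliated binary signals. \emph{Journal of Economic Theory} 179.
\item Christodoulou, G.; Sgouritsa, A.; and Tang, B. 2015. On the efficiency of the proportional allocation mechanism for divisible resources. arXiv:1507.07011.
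\item Cr\'emer, J., and McLean, R.~P. 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56.
\item Feldman, M.; Fu, H.; Gravin, N.; and Lucier, B. 2013. Simultaneous auctions are (almost) efficient. In \emph{STOC}.
\item Fullerton, R.~L., and McAfee, R.~P. 1999. Auctioning entry into tournaments. \emph{Journal of Political Economy} 107.
\item Ghosh, A., and Hummel, P. 2011. A game-theoretic analysis of rank-order mechanisms for user-generated content. In \emph{EC}.
\item Ghosh, A., and McAfee, R.~P. 2011. Incentivizing high-quality user-generated content. In \emph{WWW}.
\item Krishna, V., and Morgan, J. 1997. An analysis of the war of attrition and the all-pay auction. \emph{Journal of Economic Theory} 72.
\item Milgrom, P.~R., and Weber, R.~J. 1982. A theory of auctions and competitive bidding. \emph{Econometrica} 50.
\item Nash, J. 1951. Non-cooperative games. \emph{Annals of Mathematics} 54.
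\item Rentschler, L., and Turocy, T.~L. 2016. Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case. \emph{Journal of Economic Theory} 163.
\item Rokhlin, D.~B., and Usov, A. 2017. Asymptotic efficiency of the proportional compensation scheme for a large number of producers. arXiv:1701.06038.
\item Rubinstein, A. 1989. The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79.
\item Singer, Y. 2010. Budget feasible mechanisms. In \emph{FOCS}.
\item Syrgkanis, V., and Tardos, \'E. 2013. Composable and efficient mechanisms. In \emph{STOC}.
\item Taylor, C.~R. 1995. Digging for golden carrots: An analysis of research tournaments. \emph{American Economic Review} 85.
\item Xia, Y.; Qin, T.; Yu, N.; and Liu, T.-Y. 2014. Incentivizing high-quality content from heterogeneous users: On the existence of Nash equilibrium. arXiv:1404.5155.
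\end{list}}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:exist}}
\begin{proof}
Under $\Top(\phi,k)$, fix the list of invited users. Replacing $x_i$ by $[x_i]$ changes no reward and does not raise the cost. So we may restrict the qualities to multiples of $\eta$. The resulting game is finite. It has an equilibrium, and a symmetric one if the game is symmetric (Nash 1951).

Under the proportional rule with $\eta>0$, the pure strategies of each user form a finite-dimensional box. Her expected utility is continuous in all strategies and concave in her own. Kakutani's fixed-point theorem, applied to the best-response correspondence, gives an equilibrium. In the symmetric case, we apply it to the best responses against a common strategy.
\end{proof}

\subsection{Proof of Proposition \ref{prop:public}}
\begin{proof}
Let $\omega$ be the public variable, and put $P_\omega=\E[T\mid\omega]$ and $\sigma_i=\Pr(x_i\le T/2\mid\I_i)$. If $x_i\le T/2$, then $T\le2(T-x_i)$. By conditional independence,
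\[
\E\big[T\one\{x_i\le T/2\}\mid\I_i\big]\le2\,\E[T-x_i\mid\omega]\le2P_\omega .
\]
The Cauchy--Schwarz inequality then gives $\E[\one\{x_i\le T/2\}/T\mid\I_i]\ge\sigma_i^2/(2P_\omega)$. By \eqref{eq:foc}, every $i\notin C$ has $q_i\sigma_i^2\le4P_\omega/K$.

The quantity $B$ is at most the expected total type of the $K$ strongest users other than the leader. Those in $C$ contribute at most $P$. Those outside $C$ with $\sigma_i\ge1/5$ have $q_i\le100P_\omega/K$, so they contribute at most $100P$. The rest contribute at most
\[
\sum_i\E\big[q_i\sigma_i\one\{\sigma_i<1/5\}\big]\le\frac14\sum_i\E\big[q_i(1-\sigma_i)\big]=\frac14\E q^\circ\le\frac B2 .
\]
Thus $B\le202P$, and $\OPT\le404P$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:auction}}
\begin{proof}
Let $x_i$ be the payment of bidder $i$, and let $r_i$ be her probability of receiving the item. Her utility $q_ir_i-x_i$ is $q_i$ times the utility of a user when $K=1$. A payment above $q_i$ gives negative utility and is not made in equilibrium. So every equilibrium of an all-pay mechanism is an equilibrium in our model, with revenue $Q$, welfare $V$ and $B=\E q_{(2)}$. The first claim is then Theorem \ref{thm:all}.

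The proportional lottery is $\mathcal M_1$ with $K=1$ and $\eta=0$. By \eqref{eq:ir}, $P\le V$. The leader wins with probability more than $1/2$, so $\E q^\circ\le2V$. Inequality \eqref{eq:A} holds for every prior, and it gives $A^2\le2V(\sqrt NA+2V)$. Hence $A\le(2\sqrt N+2)V$, and
\[
\E q_{(1)}\le P+A+\E q^\circ\le(2\sqrt N+5)V. \qedhere
\]
\end{proof}

\end{document}
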